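# The cost of identifying the global minimum from stochastic gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Running stochastic gradient descent (SGD) from many starting points reveals the local minima of a non-convex objective, but not which of them is global. We determine how many stochastic gradients that question costs. The domain is the unit cube in a fixed dimension $d$, and the gradients are unbiased with bounded $p$-th moment, $1<p\le2$. For small $\varepsilon$, the minimax number of queries needed to find an $\varepsilon$-global minimizer with probability $1-\delta$ is of order $\varepsilon^{-q}\log(1/\delta)$ divided by the $q$-capacity of an explicit small ball, where $q=p/(p-1)$. The bounds match up to constants that depend only on $d$, $p$ and the order of smoothness.

For $p=2$, fixed confidence and no further smoothness, the optimal error after $n$ queries is of order $n^{-1/2}$, $(\log n/n)^{1/2}$ and $n^{-1/d}$ for $d=1$, $d=2$ and $d\ge3$. The last rate equals the rate with a noiseless oracle. For $p=2$, large $K$ and small $\varepsilon$, selecting among $K$ local minima costs $\varepsilon^{-2}$ times $1$, $\log K$ and $K^{1-2/d}$, respectively. The upper bounds come from a voting algorithm that avoids a union bound over candidates.

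**Keywords:** Stochastic gradient oracle; non-convex optimization; global minimum; minimax complexity; capacity

## 1. Introduction

Many estimation problems ask for a minimizer of a population risk

$$F(x)=\mathbb E[f(x,\xi)],\qquad x\in X:=[0,1]^d, \tag{1.1}$$

which is accessible through stochastic gradients $\nabla f(x,\xi)$. The standard method is SGD,

$$x_n=x_{n-1}-\eta_n\nabla f(x_{n-1},\xi_n). \tag{1.2}$$

When $F$ is not convex, one can in general hope only that (1.2) reaches a local minimum. Bonnerjee, Han and Wu (2025) describe this situation by stable convergence: conditionally on their limit, the iterates are asymptotically Gaussian. They propose to run many chains, to cluster the endpoints, and to take the cluster centre of least empirical risk as the global minimizer. Their theorems concern the local part of this plan. They leave open what the global minimum costs, and how the final comparison should be made.

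We answer both questions in fixed dimension. On the landscapes they consider, the comparison is the expensive step: at accuracy $\varepsilon$, locating the local minima takes order $\varepsilon^{-1}$ queries, while choosing among them takes order $\varepsilon^{-2}$.

The cost of this choice nevertheless grows more slowly than the number of minima. A difference of values of $F$ is an integral of $\nabla F$, so a single gradient carries information about many differences. The difficulty is that the resulting errors are strongly correlated, and the candidate that looks best tends to be one with a large error.

Algorithm 1 overcomes this difficulty. It has *tiers* $k=0,1,2,\dots$ of increasingly precise measurements, and it uses the higher tiers only where candidates keep looking good. Below, $D_k(u,v)$ is the tier-$k$ estimate of the mean of $F$ over $v$ minus its mean over $u$. The tiers are specified in Section 2.1.

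---

**Algorithm 1** Selecting the global minimum by repeated voting

**Require:** A partition of $X$ into $S$ equal dyadic cells, with at most one candidate $a_I$ in each cell $I$.

1. Make the tier-$0$ queries in every cell.
2. **Repeat** $S$ times:
   - For $k\ge1$, call a dyadic cube *$k$-heavy* if its number of votes is at least $2^k$ times its number of cells. Make the tier-$k$ queries in every cell of every $k$-heavy cube, unless they were made before.
   - For each candidate $a_I$, put $Q_0=X$. For $k\geq1$, let $Q_k$ be the largest $k$-heavy cube containing $I$, or the point $a_I$ if there is none. The *score* of $a_I$ is $\sum_{k\ge0}D_k(Q_k,Q_{k+1})$.
   - Give one vote to the cell of a candidate with the lowest score.
3. **Output:** The candidate that received a vote drawn uniformly from the $S$ votes.

---

### 1.1. Our contribution

All results concern the unit cube and unbiased gradients with bounded $p$-th moment. Constants may depend on the dimension.

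- **The minimax cost.** Theorem 1 shows that, for small $h$, the optimal number of queries is of order

  $$(G/\varepsilon)^q\,\kappa(h)\,\log(1/\delta),\qquad \kappa(h):=\begin{cases}1,&q>d,\\ \log^{d-1}(1/h),&q=d,\\ h^{q-d},&q<d.\end{cases} \tag{1.3}$$

  Here $G$ is the moment bound, and $h$ is an explicit length determined by the accuracy, the smoothness and the number of candidates. Up to constants, $1/\kappa(h)$ is the $q$-capacity of a ball of radius $h$ in the unit ball.

- **Adaptivity is necessary.** For $p=2$ and $d\ge2$, Theorem 3 shows that the best non-adaptive method has $\log(1/(h\delta))$ in place of $\log(1/\delta)$.

- **An optimal completion of multi-start SGD.** Let $p=2$, and let $F$ be smooth with at most $K$ strongly convex local minima at unknown locations. For large $K$ and small $\varepsilon$, multi-start SGD followed by Algorithm 1 attains (1.3) with $h=K^{-1/d}$. This is optimal under explicit conditions on the class constants (Theorem 9).

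- **The constant for an individual instance.** For Gaussian noise and a given finite list of candidates, Theorem 11 finds the exact cost as $\delta\to0$, in the limit of a large smoothness bound. It is determined by the lightest electrical network that satisfies certain resistance constraints.

### 1.2. Some related work

For convex objectives the optimal cost is of order $(G/\varepsilon)^q$ (Nemirovski and Yudin, 1983; Vural et al., 2022), and instance-wise refinements are studied by Jiang and Pananjady (2026). For non-convex objectives, sharp results with stochastic gradients mostly concern stationary points (Arjevani et al., 2023). Langevin methods reach global minima (Gelfand and Mitter, 1991; Raginsky et al., 2017), but their guarantees involve mixing times that can be exponential in the inverse temperature. Ou and Wang (2026) study the complexity of sampling with stochastic gradients in fixed dimension.

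Global optimization at smoothness $s$ costs order $\varepsilon^{-d/s}$ exact queries (Nemirovski and Yudin, 1983). It costs $\varepsilon^{-2-d/s}$ noisy function values, up to logarithms (Wang et al., 2019). It is known that derivative data improve nonparametric estimation (Hall and Yatchew, 2007), and integrating noisy gradients is the idea of path sampling (Gelman and Meng, 1998). We know of no earlier matching bounds for global optimization with stochastic gradients.

Selecting among $K$ unrelated options costs order $K\varepsilon^{-2}\log(1/\delta)$ (Mannor and Tsitsiklis, 2004; Even-Dar et al., 2006). Our problem is an infinite-dimensional transductive linear bandit. General upper bounds for such bandits pay for a union bound or a Gaussian width (Fiez et al., 2019; Katz-Samuels et al., 2020), which is the loss that Algorithm 1 avoids.

Several of our tools are borrowed. The heavy cubes are the stopping cubes of Calderón and Zygmund (1952), and the tournament in Lemma 5 follows Feige et al. (1994). Theorem 11 adapts the change of measure of Garivier and Kaufmann (2016) and the verification scheme of Karnin (2016). Minimizing effective resistance on finite graphs is studied by Ghosh et al. (2008).

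### 1.3. Organization of the paper

Section 2 states the minimax results and gives the main argument. Section 3 treats landscapes with finitely many local minima, and Section 4 concludes. Appendix A proves the estimation lemmas, Appendix B proves the lower bounds, and Appendix C proves Theorem 11.

### 1.4. Notation

We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure. For a cube $Q$, $F_Q$ is the mean of $F$ over $Q$. For a point $a$ we put $F_a=F(a)$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $(d,p,s)$, and $A\asymp B$ means $cB\le A\le CB$. Relative entropy is denoted by $\mathrm{KL}$, and its Bernoulli version satisfies

$$\mathrm{kl}(a,b)\ge a\log(1/b)-\log2. \tag{1.4}$$

## 2. The minimax cost of global optimization

An algorithm may be randomized. It chooses query points anywhere in $X$, using all earlier answers, and it knows the constants in the following assumptions.

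**Assumption 2.1 (Oracle)** *The function $F$ is continuously differentiable on $X$. Given the past, the answer $g$ to a query at $x$ has a law depending only on $x$, with*

$$\mathbb E g=\nabla F(x),\qquad \mathbb E|g|^p\le G^p,\qquad 1<p\le2.$$

We put $q=p/(p-1)$. By Jensen's inequality, $F$ is $G$-Lipschitz.

**Assumption 2.2 (Smoothness)** *Let $s>1$ and $L\in(0,\infty]$. If $L<\infty$, the partial derivatives of $F$ of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s+1-\lceil s\rceil$ and constant $L$.*

The choice $s=2$ means a Lipschitz gradient, and $L=\infty$ imposes nothing.

**Assumption 2.3 (Candidates)** *The output must lie in a known non-empty compact set $\mathcal A\subseteq X$ with at most $K\in\mathbb N\cup\{\infty\}$ points.*

The case $\mathcal A=X$ is global optimization. A finite $\mathcal A$ may be a list of local minima.

Let $n^\star$ be the least $n$ such that, for every such $\mathcal A$, some algorithm with at most $n$ queries returns $\hat x\in\mathcal A$ satisfying

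$$\mathbb P\Big(F(\hat x)\le\min_{\mathcal A}F+\varepsilon\Big)\ge1-\delta$$

for all admissible functions and oracles. Define

$$h:=\max\big\{K^{-1/d},\ \varepsilon/G,\ (\varepsilon/L)^{1/s}\big\}. \tag{2.1}$$

**Theorem 1** *Grant Assumptions 2.1–2.3. There is $h_0=h_0(d,p,s)>0$ such that, whenever $h\le h_0$ and $0<\delta\le1/4$,*

$$n^\star\asymp(G/\varepsilon)^q\,\kappa(h)\,\log(1/\delta). \tag{2.2}$$

*For $K=\infty$, the lower bound holds with $\mathcal A=X$. In all cases it holds for smooth functions with non-degenerate critical points, even if the exact list of local minima is given to the algorithm. For $p=2$ it holds with additive Gaussian noise.*

**Remark 2** For $p=2$ and fixed $G,L,\delta$, the theorem gives the following orders.

| Problem | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| $K$ candidates, $K$ large, $\varepsilon\to0$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}\log K$ | $\varepsilon^{-2}K^{1-2/d}$ |
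| Whole cube, no further smoothness | $\varepsilon^{-2}$ | $\varepsilon^{-2}\log(1/\varepsilon)$ | $\varepsilon^{-d}$ |
| Whole cube, Lipschitz gradient | $\varepsilon^{-2}$ | $\varepsilon^{-2}\log(1/\varepsilon)$ | $\varepsilon^{-1-d/2}$ |

With exact values and gradients, Lipschitz functions require order $\varepsilon^{-d}$ queries. So on this class, at fixed confidence, gradient noise costs only a constant factor precisely when $p>d/(d-1)$. The error rates given by the second row coincide with those of optimal matching, whose planar case is due to Ajtai et al. (1984).

Call an algorithm *non-adaptive* if it chooses all its query points before seeing any answer. Let $n^\circ$ be the analogue of $n^\star$ for such algorithms.

**Theorem 3** *Under the conditions of Theorem 1, with $p=2$ and $d\ge2$,*

$$n^\circ\asymp(G/\varepsilon)^2\,\kappa(h)\,\log\frac1{h\delta}.$$

### 2.1. Proof of Theorem 1

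We will estimate $F$ at a point by integrating gradients through the dyadic cubes that contain it. This is accurate at any one point within the budget (2.2). There are two obstacles to using it for selection.

- Accuracy at all points at once costs an extra factor $\log(1/h)$ with a non-adaptive design, as Theorem 3 shows for $p=2$ and $d\ge2$.
- The usual remedy discards half of the candidates in each round, and relies on the costs of the rounds decreasing geometrically. When $q=d$ they do not. In the plane, halving $K$ only changes $\log K$ to $\log K-\log2$.

Algorithm 1 instead makes the *volume* on which tier $k$ is used decrease geometrically. A region with a large error may attract votes. Once it has too many, it becomes heavy and the erroneous estimate is no longer used.

**Preliminaries.** Dividing $F$ by $G$, we assume $G=1$. Put $\mathfrak n=\varepsilon^{-q}\kappa(h)$. Since $h\ge\varepsilon$ and $h^{q-d}\le\kappa(h)$,

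$$h^{-d}\le h^{-d}(h/\varepsilon)^q\le\mathfrak n. \tag{2.3}$$

For the upper bound it suffices to reach accuracy $C\varepsilon$ with failure probability $2\delta$. Indeed, replacing $(\varepsilon,\delta)$ by $(\varepsilon/C,\delta/2)$ changes (2.2) by a constant factor.

Choose $J$ with $h/2<2^{-J}\le h$. The closed dyadic cubes of side $2^{-J}$ are the *cells*, and there are $S=2^{Jd}$ of them. Smaller cubes are never used. The next three lemmas are proved in Appendix A.

**Lemma 4** *For $x,y\in X$, $t>0$ and $0<\eta\le1/2$, one can estimate $F(x)-F(y)$ within $t$, with probability at least $1-\eta$, using $C(1+(|x-y|/t)^q)\log(1/\eta)$ queries.*

**Lemma 5** *With $C\mathfrak n\log(1/\delta)$ queries, one can choose a non-empty family of candidates $a_I\in\mathcal A\cap I$, at most one for each cell, such that $\min_IF(a_I)\le\min_{\mathcal A}F+C\varepsilon$ with probability at least $1-\delta$.*

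From now on we condition on these candidates. The *chain* of a cell $I$ consists of the dyadic cubes containing $I$, from $X$ down to $I$, followed by the point $a_I$ if $I$ has a candidate. We call its members *nodes*, and write $u\supseteq v$ if $u$ equals or precedes $v$ in a chain.

**Lemma 6** *Let $0<t\le\varepsilon$ and $0<\eta\le1/2$. There is a non-adaptive scheme, with at most $Ct^{-q}\kappa(h)\log(1/\eta)/S$ queries in each cell, that gives estimates $D(u,v)$ of $F_v-F_u$ for all $u\supseteq v$ and has the following properties.*

1. *$D(u,u)=0$, and $D(u,v)$ uses only the queries of the cells contained in $u$.*
2. *For each fixed cell, with probability at least $1-\eta$, all pairs in its chain have error at most $t$.*

Tier $k$ of Algorithm 1 is an independent copy of this scheme, with $t=\varepsilon_k$ and $\eta=\delta_k$, where

$$\varepsilon_k=\frac{\varepsilon}{(k+1)^2},\qquad \delta_k=\frac{\delta}{2^{d+3}4^k}.$$

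**Proposition 7** *Algorithm 1 makes at most $C\mathfrak n\log(1/\delta)$ queries. With probability at least $1-\delta$, its output satisfies $F(\hat x)\le\min_IF(a_I)+4\varepsilon$.*

**Proof** A $(k+1)$-heavy cube is $k$-heavy, so $Q_k\supseteq Q_{k+1}$. No cube is $k$-heavy when $2^k>S$. Hence each score is a finite sum. By Lemma 6, it can be computed from the queries already made. If all its terms were exact, the score of $a_I$ would telescope to $F(a_I)-F_X$.

*Cost.* A heavy cube stays heavy. At the end of the run, the maximal $k$-heavy cubes share no cells and hold at most $S$ votes in total. They therefore contain at most $2^{-k}S$ cells. The total number of queries is at most

$$C\sum_{k\ge0}2^{-k}\varepsilon_k^{-q}\kappa(h)\log(1/\delta_k)\le C\mathfrak n\log(1/\delta).$$

*The best candidate.* For the analysis, generate the data of all tiers in all cells in advance, and reveal them when the algorithm asks. This does not change the law of the run.

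Call a cell *$k$-bad* if some pair in its chain has tier-$k$ error greater than $\varepsilon_k$. Let $B_k$ be the number of $k$-bad cells, so that $\mathbb EB_k\le\delta_kS$.

Fix a cell $I^\star$ whose candidate has the least value. With probability at least $1-\sum_k\delta_k\ge1-\delta/2$, it is not $k$-bad for any $k$. On this event, whichever cubes are heavy, in every round

$$\operatorname{score}(a_{I^\star})\le F(a_{I^\star})-F_X+2\varepsilon. \tag{2.4}$$

*The chosen candidates.* Call a round *$k$-spoiled* if, for the cell $I$ that receives its vote, the term $D_k(Q_k,Q_{k+1})$ has error greater than $\varepsilon_k$. We claim that, on every run,

$$\#\{k\text{-spoiled rounds}\}\le2^{k+1+d}B_k. \tag{2.5}$$

In a $k$-spoiled round, $I$ is $k$-bad. Let $P$ be the largest dyadic cube that contains $I$ and consists entirely of $k$-bad cells. Let $m(P)$ be its number of cells.

Suppose $P\ne X$. Then the parent of $P$ is not $(k+1)$-heavy in this round, for the following reason.

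- If $Q_{k+1}$ is the point $a_I$, then no cube containing $I$ is $(k+1)$-heavy.
- If $Q_{k+1}$ is a cube, then the erroneous pair $(Q_k,Q_{k+1})$ lies in the chain of each of its cells. Thus $Q_{k+1}\subseteq P$, and the assertion follows from the maximality of $Q_{k+1}$.

So before this round, $P$ holds fewer than $2^{k+1}2^dm(P)$ votes, and the round adds one. Hence at most $2^{k+1+d}m(P)$ of the $k$-spoiled rounds vote in $P$. This bound is trivial when $P=X$. The maximal cubes $P$ partition the $k$-bad cells, and summing over them proves (2.5).

The round that gives the output is uniform and independent of the run. By (2.5), it is spoiled for some $k$ with probability at most $\sum_k2^{k+1+d}\delta_k=\delta/2$. If it is not spoiled and (2.4) holds, then in that round

$$F(\hat x)-F_X-2\varepsilon\le\operatorname{score}(\hat x)\le\operatorname{score}(a_{I^\star})\le F(a_{I^\star})-F_X+2\varepsilon.\qquad\blacksquare$$

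Lemma 5 and Proposition 7 give the upper bound in (2.2). The lower bound rests on the following family, which is constructed in Appendix B.

**Proposition 8** *There are positive constants $\rho_0,c_0,C_0$, depending only on $(d,p)$, with the following property. Let $1/\rho$ be an integer, $\rho\le\rho_0$, and $C_0\varepsilon\le\theta\le c_0\rho$. Let $Z$ be the set of centres of the $\rho^{-d}$ cubes of side $\rho$ that tile $X$. There are smooth functions $F_z$, $z\in Z$, and oracles satisfying Assumption 2.1 with $G=1$, with additive Gaussian noise if $p=2$, such that:*

1. *The derivatives of $F_z$ of order $l\ge1$ are bounded by $C_l\theta\rho^{-l}$.*
2. *All critical points of $F_z$ are non-degenerate, and its set of local minimizers is $Z$. For $a\in Z$ and $|y-a|<\rho/8$, we have $\nabla F_z(y)^\top(y-a)\ge\theta\rho^{-2}|y-a|^2$.*
3. *If an $n$-query algorithm finds an $\varepsilon$-global minimizer of each $F_z$ with probability at least $1-\delta\ge3/4$, then $n\ge c\,\varepsilon^{-q}\kappa(\rho)\log(1/\delta)$.*
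4. *If in addition $p=2$, $d\ge2$ and the algorithm is non-adaptive, then $n\ge c\,\varepsilon^{-2}\kappa(\rho)\log(1/\rho)$.*

Take $\theta=C_0\varepsilon$ and $\rho\in[Ah,2Ah]$, where $A$ is a large constant and $h_0$ is then chosen small. By (2.1), we have $\theta\le c_0\rho$ and $\rho^{-d}\le K$. Interpolating between consecutive bounds in part 1 shows that the Hölder constant of $F_z$ is at most $C\varepsilon\rho^{-s}\le L$.

Thus the family is admissible with $\mathcal A=Z$, and also with $\mathcal A=X$ when $K=\infty$. By part 2, the minimum over $Z$ is the global minimum. Since $\kappa(\rho)\asymp\kappa(h)$, part 3 completes the proof of Theorem 1. $\blacksquare$

Parts 3 and 4 also give the lower bound in Theorem 3. Its upper bound is proved in Appendix A.4.

## 3. Landscapes with finitely many local minima

We now return to the setting of Bonnerjee et al. (2025), in which no list of candidates is supplied. The following is the version on $X$ of their assumptions on the landscape.

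**Assumption 3.1** *The gradient of $F$ is $L$-Lipschitz, with $L<\infty$. There are at most $K<\infty$ local minimizers on $X$, all interior. For known $\mu,\gamma>0$, each local minimizer $a$ satisfies*

$$\nabla F(y)^\top(y-a)\ge\mu|y-a|^2\qquad\text{for }y\in X,\ |y-a|<\gamma. \tag{3.1}$$

**Theorem 9** *Grant Assumption 2.1 with $p=2$, and Assumption 3.1. There are $c,C>0$, depending only on $d$, such that the following holds for $K\ge C$, $\delta\le1/4$ and $\varepsilon\le\varepsilon_0(d,G,L,\mu,\gamma,K,\delta)$. An $\varepsilon$-global minimizer can be found with probability at least $1-\delta$ using at most*

$$C\,\frac{G^2}{\varepsilon^2}\log\frac1\delta\times\begin{cases}1,&d=1,\\ \log K,&d=2,\\ K^{1-2/d},&d\ge3\end{cases} \tag{3.2}$$

*queries. If $\gamma\le cK^{-1/d}$ and $\mu\le c\min\{L,GK^{1/d}\}$, then every algorithm with this guarantee over the class needs at least (3.2) queries, with $c$ in place of $C$.*

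**Remark 10** Comparing $K$ points by their empirical risks on $m$ observations takes $Km$ evaluations of the loss, and in general $m$ must be at least of order $\varepsilon^{-2}$. The bound (3.2) is sublinear in $K$ in every fixed dimension, and it uses no loss values. This is a comparison of oracle calls, not of distinct observations: the empirical risk reuses its observations, whereas each of our queries uses a fresh one.

Theorem 9 concerns the worst arrangement of the minima. For an individual arrangement, the cost is described by an electrical network. View a finite measure $w$ on $X$ as a distribution of conducting material. Its effective resistance is

$$\mathcal R_w(a,b)=\sup\Big\{(\varphi(a)-\varphi(b))^2:\ \varphi\in C^\infty(X),\ \int|\nabla\varphi|^2dw\le1\Big\}.$$

Fix a finite set $\mathcal A$ with $K\ge2$ points. Let $\mathcal S_L$ be the class of functions with $L$-Lipschitz gradient and a unique minimizer $a^\star$ on $\mathcal A$. With $\Delta_a=F(a)-F(a^\star)$, define

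$$\mathcal N(F)=\inf\big\{w(X):\ \mathcal R_w(a,a^\star)\le\Delta_a^2\ \text{ for all }a\in\mathcal A\setminus\{a^\star\}\big\}. \tag{3.3}$$

An algorithm is *$\delta$-correct on $\mathcal S_L$* if, for every $F\in\mathcal S_L$, it stops after an almost surely finite number $\tau$ of queries and returns $a^\star$ with probability at least $1-\delta$.

**Theorem 11** *Suppose that a query at $x$ returns a draw from $N(\nabla F(x),\sigma^2I_d)$, with $\sigma>0$ known.*

*(a) For every $L<\infty$ and $t>1$, there are $\delta$-correct algorithms on $\mathcal S_L$ such that, for all $F\in\mathcal S_L$,*

$$\limsup_{\delta\to0}\frac{\mathbb E_F\tau}{\log(1/\delta)}\le2t\sigma^2\mathcal N(F).$$

*(b) For every $F\in\bigcup_{L<\infty}\mathcal S_L$, every $0<t<1$ and all sufficiently large $L$, all $\delta$-correct algorithms on $\mathcal S_L$ satisfy*

$$\liminf_{\delta\to0}\frac{\mathbb E_F\tau}{\log(1/\delta)}\ge2t\sigma^2\mathcal N(F).$$

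**Remark 12** Linear test functions give $\mathcal R_w(a,b)\ge|a-b|^2/w(X)$. By the Cauchy–Schwarz inequality, equality holds when $w$ is uniform on the segment $[a,b]$. Hence

$$\max_{a\ne a^\star}\frac{|a-a^\star|^2}{\Delta_a^2}\le\mathcal N(F)\le\sum_{a\ne a^\star}\frac{|a-a^\star|^2}{\Delta_a^2}. \tag{3.4}$$

For two minima, the constant in Theorem 11 is therefore $2\sigma^2|a-a^\star|^2/\Delta_a^2$, in every dimension. It is attained by spreading the queries along the segment between them, whereas SGD concentrates its queries at the minima.

### 3.1. Proof of Theorem 9

Normalize $G=1$. It suffices to reach accuracy $4\varepsilon$ with failure probability $4\delta$. In this proof, $O(\cdot)$ may depend on every parameter except $\varepsilon$.

*Running the chains.* Tile $X$ by cubes of diameter less than $\gamma$. In each cube, run $\lceil\log_2(1/\delta)\rceil$ independent SGD chains, projected onto that cube. Use the steps $\eta_t=1/(\mu(t+1))$ for $T=\lceil L/(\mu^2\varepsilon)\rceil$ iterations.

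Consider a cube containing a global minimizer $a^\star$, and put $e_t=\mathbb E|x_t-a^\star|^2$. By (3.1),

$$e_t\le\Big(1-\frac2{t+1}\Big)e_{t-1}+\frac1{\mu^2(t+1)^2}.$$

Induction gives $e_t\le1/(\mu^2(t+1))$ for $t\ge1$. Since $\nabla F(a^\star)=0$, we get $\mathbb E[F(x_T)-\min F]\le Le_T/2\le\varepsilon/2$. By Markov's inequality and independence, some endpoint is $\varepsilon$-optimal with probability at least $1-\delta$. There are $O(1)$ endpoints, and the cost is $O(\varepsilon^{-1})$.

*Clustering the endpoints.* Use Lemma 4 to estimate the value of every endpoint, relative to a fixed one, within $\sqrt\varepsilon$. With total failure probability $\delta$, this costs $O(\varepsilon^{-1})$. Keep the endpoints whose estimate is within $2\sqrt\varepsilon$ of the smallest. The best endpoint survives, and all survivors lie in

$$U=\{F<\min F+6\sqrt\varepsilon\}.$$

Each connected component of $U$ contains a local minimizer $a$, obtained by minimizing $F$ over its closure. Integrating (3.1) gives $F(y)\ge F(a)+\mu|y-a|^2/2$ for $|y-a|<\gamma$. For small $\varepsilon$, the component therefore lies within $(12\sqrt\varepsilon/\mu)^{1/2}$ of $a$.

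By (3.1), distinct local minimizers are at least $\gamma$ apart. So the survivors form at most $K$ well-separated clusters, each of diameter $O(\varepsilon^{1/4})$. If they do not, a failure event has occurred, and we stop with an arbitrary output.

*Selecting.* By Lemma 4, we can find a $2\varepsilon$-best member of every cluster with $O(\varepsilon^{-3/2})$ queries and total failure probability $\delta$. Apply Theorem 1 to these at most $K$ points, with $h=K^{-1/d}$. All earlier steps cost $o(\varepsilon^{-2})$, which proves the upper bound.

*Lower bound.* Apply Proposition 8 with $1/\rho=\lfloor K^{1/d}\rfloor$ and $\theta=\mu\rho^2$. The condition on $\mu$ gives $\theta\le c_0\rho$, and $\theta\ge C_0\varepsilon$ holds for small $\varepsilon$. Parts 1 and 2, together with the conditions on $\mu$ and $\gamma$, give Assumption 3.1. Part 3 gives the bound. $\blacksquare$

## 4. Conclusion

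In fixed dimension, the cost of reaching a global minimum from stochastic gradients is governed by the capacity of a small ball. It is attained by refining the measurements only where votes accumulate. On landscapes with finitely many strongly convex minima, this gives an order-optimal last step for multi-start SGD under the conditions of Theorem 9.

The constants in Theorems 1, 3 and 9 depend on the dimension, exponentially so in our proofs. We have not determined the cost for an individual arrangement of candidates at fixed confidence.

## Appendix A. Auxiliary results for the upper bounds

Throughout, $G=1$. We use two standard facts.

First, for independent centred real random variables and $1\le p\le2$, von Bahr and Esseen (1965) show that

$$\mathbb E\Big|\sum_iY_i\Big|^p\le2\sum_i\mathbb E|Y_i|^p. \tag{A.1}$$

Second, suppose that a vector of estimates has all its errors at most $t$ with probability at least $3/4$. Take the coordinatewise median of an odd number $M$ of independent copies. By Hoeffding's inequality, it has all its errors at most $t$ with probability at least $1-e^{-M/8}$. This median device goes back to Nemirovski and Yudin (1983).

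### A.1. Proof of Lemma 4

Query a uniform point of the segment $[x,y]$. Then $g^\top(x-y)$ has mean $F(x)-F(y)$ and $p$-th absolute moment at most $|x-y|^p$. By (A.1), the error of an average of $N$ copies has $p$-th moment at most $CN^{1-p}|x-y|^p$. For $N\ge C(|x-y|/t)^q$, this error exceeds $t$ with probability at most $1/4$. Now take medians. $\blacksquare$

### A.2. Proof of Lemma 5

The choice needs to succeed only in one cell containing a minimizer over $\mathcal A$. We distinguish which term attains the maximum in (2.1). In each case we use at most $Ch^{-d}(h/\varepsilon)^q\log(1/\delta)$ queries, which suffices by (2.3).

*Case $h=\varepsilon$.* Choose any point of each non-empty set $\mathcal A\cap I$. This loses at most $\sqrt d\,\varepsilon$, because $F$ is $1$-Lipschitz.

*Case $h=K^{-1/d}$.* Assign each point of $\mathcal A$ to one cell containing it, and run a knockout tournament in each cell, with byes where needed. In round $l\geq1$, decide every match by Lemma 4, with accuracy $\varepsilon/l^2$ and failure probability $\delta2^{-l}$.

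In a given cell, consider only the match of the best survivor. The least surviving value then rises by at most $\varepsilon/l^2$, except with probability $\delta2^{-l}$. So the total loss is at most $2\varepsilon$ with probability at least $1-\delta$.

Round $l$ has at most $2^{1-l}K$ matches over all cells. The cost is therefore at most

$$CK(h/\varepsilon)^q\sum_{l\ge1}2^{-l}l^{2q}\big(l+\log(1/\delta)\big)\le Ch^{-d}(h/\varepsilon)^q\log(1/\delta).$$

*Case $h=(\varepsilon/L)^{1/s}$.* In each cell, take a regular tensor grid of $\lceil s\rceil^d$ points. Use Lemma 4 to estimate their values, relative to one of them, within $\varepsilon$ and with total failure probability $\delta$ for that cell.

Tensor interpolation on this grid has operator norm at most $C$ in the supremum norm. It also reproduces the Taylor polynomial of $F$ of degree $\lceil s\rceil-1$. Hence, up to an additive constant, the interpolant of the estimates differs from $F$ on the cell by at most $C(Lh^s+\varepsilon)\le C\varepsilon$. Let $a_I$ minimize it over $\mathcal A\cap I$, when that set is non-empty. $\blacksquare$

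### A.3. Proof of Lemma 6

*Differences of means as integrals of the gradient.* Let $P$ be a dyadic cube of side $r$, with parent $\hat P$. Let $o$ be their common corner, and put $P_\lambda=o+\lambda(\hat P-o)$. Differentiating $F_{P_\lambda}$ in $\lambda\in[1/2,1]$ gives

$$F_P-F_{\hat P}=\int_X W_P^\top\nabla F,\qquad W_P(y)=-\int_{1/2}^1\frac{\mathbf 1\{y\in P_\lambda\}\,(y-o)}{\lambda|P_\lambda|}\,d\lambda. \tag{A.2}$$

The field $W_P$ is supported in $\hat P$, and $|W_P|\le\sqrt d\,r^{1-d}$.

*One survey.* In every cell, query $N$ independent uniform points. Write $(Y_i,g_i)$ for the resulting data. Estimate (A.2) by $(NS)^{-1}\sum_iW_P(Y_i)^\top g_i$.

If the cell $I$ has a candidate, make $N$ further queries at points $Y+\lambda(a_I-Y)$. Here $Y$ is uniform in $I$ and $\lambda$ is uniform in $[0,1]$, independently for each query. The average of $g^\top(a_I-Y)$ is an unbiased estimate of $F(a_I)-F_I$.

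Estimate $F_v-F_u$ by adding these increments along the chain from $u$ to $v$. This gives property 1. If $e(v)$ denotes the error for the pair $(X,v)$, then the error for $(u,v)$ is $e(v)-e(u)$.

*A maximal inequality.* For a bounded vector field $W$, put

$$\Xi(W)=\frac1{NS}\sum_iW(Y_i)^\top g_i-\int_XW^\top\nabla F.$$

This is a sum of independent centred terms, so (A.1) gives

$$\mathbb E|\Xi(W)|^p\le C(NS)^{1-p}\int_X|W|^p. \tag{A.3}$$

Fix a cell $I$, and write $X=P_0\supset\dots\supset P_J=I$ for the cubes of its chain. Put $U_j=\sum_{i=1}^jW_{P_i}$, so that $e(P_j)=\Xi(U_j)$. Define

$$b_j=\sum_{i=0}^j2^{i(d-1)},\qquad R=\sum_{j=0}^J2^{-jd}b_j^p.$$

We have $|U_j|\le Cb_j$. For $i>j$, the field $W_{P_i}$ is supported in $P_j$, so $U_j=U_J$ outside $P_j$. Therefore

$$e(P_j)=\sum_{i=1}^j\Xi\big(U_i\mathbf 1_{P_{i-1}\setminus P_i}\big)+\Xi\big(U_j\mathbf 1_{P_j}\big). \tag{A.4}$$

The terms of the sum in (A.4) use different cells, so they are independent. By Doob's inequality and (A.3), the maximum over $j$ of its absolute value has $p$-th moment at most $C(NS)^{1-p}R$. The same bound holds for the last term: replace the maximum of the $p$-th powers by their sum, and use (A.3).

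By (A.1), the error of the increment from $I$ to $a_I$ has $p$-th moment at most

$$CN^{1-p}2^{-Jp}=C(NS)^{1-p}\,2^{-Jd}2^{J(d-1)p}\le C(NS)^{1-p}R.$$

If $d=1$, then $R\le C$. If $d\ge2$, then $R\le C\sum_{j\le J}2^{j(d-q)(p-1)}$, because $(d-1)p-d=(d-q)(p-1)$. Since $(q-1)(p-1)=1$, in all cases $R\le C\kappa(h)^{p-1}$. We conclude that

$$\mathbb E\max_{v\text{ in the chain of }I}|e(v)|^p\le C\Big(\frac{\kappa(h)}{NS}\Big)^{p-1}. \tag{A.5}$$

*Conclusion.* Take $N=\lceil C't^{-q}\kappa(h)/S\rceil$, with $C'$ large. By (A.5), all pairs in the chain have error at most $t$ with probability at least $3/4$. By (2.3) and $t\le\varepsilon$, the rounding changes $N$ by at most a constant factor. Finally, let $D(u,v)$ be the median over $O(\log(1/\eta))$ independent surveys. $\blacksquare$

### A.4. The upper bound in Theorem 3

In each case of Appendix A.2, it suffices to estimate $F(a)-F_X$ within $\varepsilon$ at $O(h^{-d})$ points $a$ that are fixed in advance. These are, respectively, one point of each non-empty $\mathcal A\cap I$, all points of $\mathcal A$, and all interpolation points.

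In a survey, join each such point to its cell by $N$ queries, as in Appendix A.3 with $t=\varepsilon$. The survey still costs $O(\mathfrak n)$, and each estimate is accurate with probability at least $3/4$. Take medians over $C\log(1/(h\delta))$ surveys and apply a union bound. Minimizing the estimates, or their interpolants over $\mathcal A$, gives accuracy $C\varepsilon$. $\blacksquare$

## Appendix B. Proof of Proposition 8

*A well of small capacity.* Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals $1$ for $|x|\le1/2$ and $0$ for $|x|\ge1$. Define $\psi$ as follows.

- If $q>d$, put $\psi(x)=\chi(16x)$.
- If $q<d$, put $\psi(x)=\chi(x/\rho)$.
- If $q=d$, let $\psi$ be the average of $\chi(2^jx)$ over the integers $j$ with $\rho\le2^{-j}\le\sqrt\rho$.

In the last case, the gradients of the summands live on disjoint annuli, so $|\nabla\psi(x)|\le C/((|x|+\rho)\log(1/\rho))$.

In every case, $0\le\psi\le\psi(0)=1$, and the derivatives of order $l$ are bounded by $C_l\rho^{-l}$. The support lies in a ball of radius $r\le1/16$, with $r\le\sqrt\rho$ if $q\le d$. Summing over the grid gives

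$$\rho^d\sum_{z\in Z}|\nabla\psi(y-z)|^q\le\frac C{\kappa(\rho)}\qquad\text{for all }y. \tag{B.1}$$

*The landscapes.* Fix a smooth non-decreasing function $\pi_0$ with $\pi_0=0$ on $[-1/8,1/8]$ and $\pi_0(t+1/2)=\pi_0(t)+1/2$. Let $\Pi$ apply the map $t\mapsto\rho\pi_0(t/\rho)$ to each coordinate. Then $\Pi$ fixes $Z$, its derivative is bounded by $C$, and $|\Pi(x)-x|\le\sqrt d\,\rho$. Define

$$F_0(x)=\theta\sum_{i=1}^d\big(1+\cos(2\pi x_i/\rho)\big),\qquad \varphi_z(x)=-2\varepsilon\,\psi(\Pi(x)-z),\qquad F_z=F_0+\varphi_z.$$

Part 1 follows from the chain rule. For small $c_0$, both $|\nabla F_0|$ and $|\nabla\varphi_z|$ are at most $1/4$.

If $x_i$ is within $\rho/8$ of a multiple of $\rho/2$, then $\partial_i\varphi_z(x)=0$. Otherwise, for large $C_0$,

$$|\partial_iF_0(x)|\ge\theta/\rho>C\varepsilon/\rho\ge|\partial_i\varphi_z(x)|.$$

So $F_z$ has the same critical points as $F_0$, and near each of them it differs from $F_0$ by a constant. Near a face of $X$, the function $F_z$ decreases as one moves inward, so there are no local minimizers on the boundary. The inequality in part 2 holds for $F_0$, and hence for $F_z$. This proves part 2.

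We have $\min F_z=F_z(z)=-2\varepsilon$. So an $\varepsilon$-optimal output must satisfy $\varphi_z(\hat x)\neq0$, which implies the event

$$E_z=\{|\hat x-z|\le r+\sqrt d\,\rho\}.$$

For any $\hat x$, counting first coordinates shows that the proportion of $z\in Z$ for which $E_z$ occurs is at most $2(r+\sqrt d\,\rho)+\rho$. This is at most $1/4$ for small $\rho_0$, and at most $C\sqrt\rho$ if $q\le d$.

*The oracles.* For $p=2$, add $N(0,I_d/(2d))$ noise to the gradient, both for $F_0$ and for $F_z$.

For $p<2$, let the oracle of $F_0$ be exact. The oracle of $F_z$ returns

$$\nabla F_0(x)+\frac{B}{\nu}\nabla\varphi_z(x),\qquad B\sim\mathrm{Bernoulli}(\nu),\quad \nu=(2|\nabla\varphi_z(x)|)^q\le1/4,$$

where the second term is omitted if $\nu=0$. That term has $L^p$ norm at most $1/2$.

In both cases Assumption 2.1 holds with $G=1$. The relative entropy of one answer under $F_0$ with respect to one answer under $F_z$ is at most $C|\nabla\varphi_z(x)|^q$.

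*Change of measure.* Let $\mathbb P_0$ and $\mathbb P_z$ be the laws of the whole run, and let $x_1,\dots,x_n$ be the queries. The chain rule for relative entropy and (B.1) give

$$\rho^d\sum_z\mathrm{KL}(\mathbb P_0\|\mathbb P_z)\le C\,\mathbb E_0\sum_{i=1}^n\rho^d\sum_z|\nabla\varphi_z(x_i)|^q\le\frac{Cn\varepsilon^q}{\kappa(\rho)}. \tag{B.2}$$

On the other hand, $\mathbb P_z(E_z^c)\le\delta$. By data processing and (1.4), the left side of (B.2) is at least

$$\rho^d\sum_z\mathbb P_0(E_z^c)\log\frac1\delta-\log2\ \ge\ \frac34\log\frac1\delta-\log2\ \ge\ \frac14\log\frac1\delta.$$

This proves part 3.

For part 4, the queries have the same law under every hypothesis, and the Gaussian relative entropy is symmetric. So (B.2) also bounds the average of $\mathrm{KL}(\mathbb P_z\|\mathbb P_0)$. The average of $\mathbb P_z(E_z)$ is at least $3/4$, and the average of $\mathbb P_0(E_z)$ is at most $C\sqrt\rho$. Data processing, joint convexity of $\mathrm{kl}$ and (1.4) give

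$$\frac{Cn\varepsilon^2}{\kappa(\rho)}\ge\frac34\log\frac1{C\sqrt\rho}-\log2\ge c\log\frac1\rho.\qquad\blacksquare$$

## Appendix C. Proof of Theorem 11

### C.1. The lower bound

By (3.4), $0<\mathcal N(F)<\infty$. Let $w$ be a measure of mass at most $t\mathcal N(F)$. By (3.3), there are $a\ne a^\star$ and a smooth $\varphi$ with

$$\varphi(a^\star)-\varphi(a)>\Delta_a,\qquad\int|\nabla\varphi|^2dw<1. \tag{C.1}$$

After a small perturbation of $\varphi$, the function $F+\varphi$ has a unique minimizer on $\mathcal A$, and this minimizer is not $a^\star$.

The measures of mass at most $t\mathcal N(F)$ form a weakly compact set, and the second condition in (C.1) is weakly open in $w$. So a finite family $\Phi$ of such functions serves all these measures. Take $L$ so large that $F$ and all $F+\varphi$, $\varphi\in\Phi$, belong to $\mathcal S_L$.

Consider a $\delta$-correct algorithm. We may assume $\mathbb E_F\tau<\infty$. Let $\omega$ be the expected counting measure of its queries under $F$. Apply the chain rule, data processing and (1.4) to the event that the output is $a^\star$. For every $\varphi\in\Phi$, this gives

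$$\frac1{2\sigma^2}\int|\nabla\varphi|^2d\omega\ge\Lambda_\delta:=(1-\delta)\log(1/\delta)-\log2.$$

For small $\delta$, the measure $\omega/(2\sigma^2\Lambda_\delta)$ therefore has mass greater than $t\mathcal N(F)$. Since $\omega(X)=\mathbb E_F\tau$, part (b) follows. $\blacksquare$

### C.2. The upper bound

Fix $\vartheta\in(0,1/4)$ with $(1+\vartheta)^3(1-4\vartheta)^{-2}\le t$, and put $\Lambda=\log(1/\delta)$. Constants below may depend on everything except $\delta$ and the stage. The algorithm runs independent stages $\ell=1,2,\dots$, with

$$m=\ell\lceil\sqrt\Lambda\,\rceil,\qquad\delta_\ell=\frac\delta{2\ell^2},\qquad r=\frac{2\sigma^2\log(1/\delta_\ell)}{(1-4\vartheta)^2}.$$

*Guessing.* Estimate the value of each candidate, relative to a fixed one, by a Riemann sum of $m$ gradients along the segment joining them. Round the estimates to multiples of $1/m$. If the smallest estimate is tied, go to the next stage.

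Otherwise, let $b$ be the estimated minimizer, and let $\tilde\Delta_a\ge1/m$ be the estimated gaps. Choose $w$ with $\mathcal R_w(a,b)\le\tilde\Delta_a^2$ for all $a\ne b$, and with mass within a factor $1+\vartheta$ of the infimum. By (3.4), $w(X)\le2Kdm^2$.

*Verifying.* By the Riesz representation theorem, there are vector fields $W_a$ with $\|W_a\|_{L^2(w)}\le\tilde\Delta_a$ and

$$\varphi(a)-\varphi(b)=\int W_a^\top\nabla\varphi\,dw$$

for all smooth $\varphi$. By approximation in $C^1(X)$, this identity also holds for $F$.

Partition $X$ into equal cubes $P$ of diameter at most $\vartheta/(L\sqrt{w(X)})$, using as few as possible. Query the centre of each cube $\lceil r\,w(P)\rceil$ times, and let $\bar g_P$ be the average answer. Put

$$T_a=\sum_{P:\,w(P)>0}\Big(\int_PW_a\,dw\Big)^{\!\top}\bar g_P.$$

Conditionally on the guess, $T_a$ is Gaussian. By the Cauchy–Schwarz inequality,

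$$|\mathbb ET_a-(F(a)-F(b))|\le\vartheta\tilde\Delta_a,\qquad\operatorname{Var}T_a\le\sigma^2\tilde\Delta_a^2/r. \tag{C.2}$$

Stop and return $b$ if $T_a>(1-3\vartheta)\tilde\Delta_a$ for every $a\ne b$. Otherwise go to the next stage.

*Correctness.* If $b\ne a^\star$, then $\mathbb ET_{a^\star}\le\vartheta\tilde\Delta_{a^\star}$. By (C.2), the stage returns $b$ with probability at most $\exp(-r(1-4\vartheta)^2/(2\sigma^2))=\delta_\ell$. These probabilities sum to less than $\delta$.

*Cost.* Call a guess *accurate* if $b=a^\star$ and $|\Delta_a-\tilde\Delta_a|\le\vartheta\tilde\Delta_a$ for all $a\ne a^\star$. The Riemann sums are Gaussian, with bias and variance $O(1/m)$. So a guess is inaccurate with probability at most $Ce^{-cm}$. Every stage costs at most $Cm^C$ queries, because $\log(1/\delta_\ell)\le Cm^2$. Hence inaccurate guesses contribute $O(1)$ to the expected cost of a stage.

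After an accurate guess, scaling in (3.3) gives $w(X)\le(1+\vartheta)^3\mathcal N(F)$. The expected cost of stage $\ell$ is therefore at most

$$Km+2t\sigma^2\mathcal N(F)\log(1/\delta_\ell)+C. \tag{C.3}$$

After an accurate guess we also have $\mathbb ET_a\ge(1-2\vartheta)\tilde\Delta_a$. So the stage fails to stop with probability at most

$$Ce^{-cm}+Ke^{-\vartheta^2r/(2\sigma^2)}.$$

For fixed $\delta$, this tends to zero as $\ell\to\infty$, so the algorithm stops almost surely. It also tends to zero as $\delta\to0$, uniformly in $\ell$. Since (C.3) is at most $C\ell\Lambda$, the stages after the first contribute $o(\Lambda)$ to $\mathbb E_F\tau$. The first stage contributes at most $2t\sigma^2\mathcal N(F)\Lambda+o(\Lambda)$. This proves part (a). $\blacksquare$
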